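# Global and Superlinear Convergence of Harmonic Mean Iteratively Reweighted Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonic mean iteratively reweighted least squares (HM-IRLS) recovers a low-rank matrix by targeting a non-convex Schatten-$p$ objective. Kümmerle and Sigl proved that it converges with order $2-p$ if some iterate is very close to the solution, and left global convergence open. We remove the closeness assumption for Gaussian measurements, keeping the weights, the smoothing rule and the trivial initialization. For every $p<1$ and $\gamma>0$, a single draw of $r^2d^{1+\gamma}$ measurements lets HM-IRLS recover all $d\times d$ matrices of rank $r$, provided that the rank and the condition number are at most small powers of $d$. For $p\le0.46$, the superlinear regime begins after a number of iterations that does not depend on the dimension. We also free the local theorem from the null space property and the condition number, and show that its order is exact.

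## 1 Introduction

Low-rank matrix recovery asks for a matrix $M\in\mathbb R^{d_1\times d_2}$ of rank $r$, given $m<d_1d_2$ linear measurements $Y=\Phi(M)$. Nuclear norm minimization solves this problem from $O(r(d_1+d_2))$ Gaussian measurements [2]. Iteratively reweighted least squares (IRLS) replaces that convex program, or its non-convex Schatten-$p$ analogue, by a sequence of quadratic problems [6, 12].

Kümmerle and Sigl [10] combined the column and row weights of earlier methods through their harmonic mean. Their main result [10, Theorem 11] gives convergence of order $2-p$ under a null space property, assuming that an iterate has entered a neighborhood of $M$ that shrinks with the dimension and the condition number. In their experiments the algorithm finds this neighborhood by itself. They posed a proof of global convergence as an open problem.

### 1.1 Contribution of this paper

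We solve this problem for Gaussian measurements and the standard initialization, for every $0\le p<1$ (Theorem 1). The guarantee is uniform in $M$, and the sample size is nearly linear in the dimension. For small $p$, which is the range recommended in [10], accuracy $\varepsilon$ costs $O(1+\log\log(1/\varepsilon))$ least squares problems in total.

The proof follows the trajectory and does not use descent of the Schatten-$p$ objective. It ends with a deterministic local result (Theorem 2), which needs only injectivity of $\Phi$ on one tangent space.

### 1.2 Outline

Sections 2 and 3 fix the notation and the algorithm. Section 4 states the results and compares them with earlier work. Section 5 contains the analysis, with two auxiliary lemmas proved in the appendices.

## 2 Notation and background

Let $d=\min(d_1,d_2)$, $D=\max(d_1,d_2)$ and $q=2-p\in(1,2]$. We write $\mathcal N$ for the null space of $\Phi$, and $P$ for the orthogonal projection onto $\mathcal R=\mathcal N^\perp$.

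The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_1}$. We also use
$$\|Z\|_{(k)}=\Big(\sum_{i\le k}\sigma_i(Z)^2\Big)^{1/2}=\max\{\langle Z,L\rangle:\operatorname{rank}L\le k,\ \|L\|_F\le1\}.$$

The ground truth has compact singular value decomposition (SVD) $M=U\Sigma V^T$, rank $r<d$ and condition number $\kappa=\sigma_1(M)/\sigma_r(M)$.

For a matrix $X$, let $\Pi$ and $\tilde\Pi$ project onto the orthogonal complements of its first $r$ left and right singular vectors. The tangent space $T=T_X$ is defined by $P_{T^\perp}Z=\Pi Z\tilde\Pi$. Its elements have rank at most $2r$.

## 3 The harmonic mean IRLS algorithm

For a matrix $X$ and $\epsilon>0$, set
$$A=(I+XX^T/\epsilon^2)^{q/2},\qquad B=(I+X^TX/\epsilon^2)^{q/2},\qquad K(X,\epsilon)Z=\tfrac12(AZ+ZB).$$
The harmonic mean weight is $W=K^{-1}$, and $\|Z\|_W^2=\langle Z,WZ\rangle$. Both operators are diagonal in the basis $u_iv_j^T$ given by a full SVD of $X$, and $0\prec W\preceq I$.

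**Algorithm 1 (HM-IRLS).** Given $\Phi,Y,r,p$ and $\epsilon_0>0$, start with $W_0=I$ and repeat
$$X_{n+1}=\operatorname*{arg\,min}_{\Phi(X)=Y}\|X\|_{W_n},\qquad \epsilon_{n+1}=\min\{\epsilon_n,\sigma_{r+1}(X_{n+1})\},\qquad W_{n+1}=K(X_{n+1},\epsilon_{n+1})^{-1}.$$
If $\epsilon_n=0$, the sequence is kept constant from then on.

For square matrices this is the algorithm of [10], with each weight multiplied by an irrelevant scalar. For rectangular matrices we pad the smoothed singular values with $\epsilon$, as in [8], whereas [10] pads them with zeros.

We abbreviate $K_n=W_n^{-1}$, $T_n=T_{X_n}$ and
$$e_n=\|X_n-M\|_F/\sigma_r(M).$$

## 4 Convergence results

### 4.1 Global convergence for $p<1$

**Theorem 1.** *Let $0\le p<1$ and $\gamma>0$. There are $c,C>0$, depending only on $p$ and $\gamma$, with the following property. Suppose that*
$$d\ge C,\qquad 1\le r\le d^{(1-p)^2/6},\qquad r^2d^\gamma D\le m<d_1d_2,$$
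*and that $\Phi$ has i.i.d. standard Gaussian entries. With probability at least $1-Ce^{-D}$, the following holds for every $M$ of rank $r$ with $\kappa\le d^c$, when Algorithm 1 is run with $Y=\Phi(M)$ and $\epsilon_0\ge\sigma_r(M)$.*

*(i) The iterates converge to $M$. There is $n_0\le d^C$ such that, for all $n\ge n_0$,*
$$e_{n+1}\le360\sqrt r\,\frac{d_1d_2}{m}\,e_n^{2-p}\qquad\text{and}\qquad e_n\le d^{-(2-p)^{n-n_0}}.$$

*(ii) If $p\le1/2$ and $r\le d^{(2-4p)/3}$, then $n_0\le C$. These conditions hold automatically for $p\le0.46$.*

The condition on $\epsilon_0$ only fixes the scale. It covers the choice $\epsilon_0=1$ of [10] when $\sigma_r(M)\le1$, and the choice $\epsilon_0=\infty$ of [9] always.

### 4.2 Exact local convergence rate

If $\mathcal N\cap T_M=\{0\}$, there is $\tau\ge1$ such that
$$\|H\|_F\le\tau\|P_{T_M^\perp}H\|_F\qquad\text{for all }H\in\mathcal N.\tag{1}$$

**Theorem 2.** *Let $0\le p<1$, and let $\Phi$ be any linear map satisfying (1). Suppose that for some $\bar n\ge1$,*
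$$\epsilon_{\bar n}=\sigma_{r+1}(X_{\bar n})\qquad\text{and}\qquad e_{\bar n}^{1-p}\le(150\tau^2\sqrt d)^{-1}.$$
*Then $X_n\to M$, and $e_{n+1}\le40\tau^2\sqrt r\,e_n^{2-p}$ for all $n\ge\bar n$.*

*If moreover $p>0$, $U\Sigma^{p-1}V^T\notin\mathcal R$ and no iterate equals $M$, then $\liminf_n e_{n+1}/e_n^{2-p}>0$.*

The null space property of order $2r$ assumed in [10] implies (1). For fixed $M$ and Gaussian $\Phi$, condition (1) holds almost surely as soon as $m\ge r(d_1+d_2-r)$.

### 4.3 Discussion and comparison with earlier work

The superlinear rates for non-convex IRLS in [5, 7, 9, 10] are local. Kümmerle, Masak and Stöger [8] prove global linear convergence for harmonic mean weights in the convex case $p=1$, with a different smoothing rule and a dimension-dependent rate. They also point out a fault in the proof of the variational Lemma 14 of [10], which we do not use. Cheng et al. [3] track a related iteration for multi-output regression. To our knowledge, no global recovery guarantee for Algorithm 1 with $p<1$ was known.

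Theorem 2 refines the argument of [5, 10]. Replacing the null space property by a tangent space condition is an idea of Kümmerle and Mayrink Verdun [9], whose radius depends on $\kappa$.

Two ideas behind Theorem 1 have precedents. Many weak directions act like a ridge penalty in minimum norm interpolation [1]. An initial spectral phase occurs in gradient descent from a small initialization [13].

Theorem 1 does not reach the optimal sample size $O(rD)$, and Gauss–Newton methods with a separate initialization have better dependence on $r$ [11, 15]. For $r=d^{o(1)}$, the gap is a factor $d^{\gamma+o(1)}$ with $\gamma$ arbitrarily small. The theorem does not cover arbitrary initial weights or matrix completion.

## 5 Theoretical analysis

By scaling, we assume $\sigma_r(M)=1$. We write $s_n=\sigma_{r+1}(X_n)$, so that $\epsilon_n\le s_n\le e_n$ for $n\ge1$.

### 5.1 Basic properties of the algorithm

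The optimality conditions of the least squares problem are
$$X_{n+1}=K_nG_n,\qquad G_n\in\mathcal R,\qquad PX_{n+1}=PM=X_1.\tag{2}$$
Equivalently, $M-X_{n+1}=Q_nM$, where $Q_n$ is the $W_n$-orthogonal projection onto $\mathcal N$. The kernel of $Q_n$ is $K_n\mathcal R$.

**Lemma 3.** *Let $e=\|X-M\|_F$, and let $\Pi,\tilde\Pi,T,W$ belong to $(X,\epsilon)$. Then $\|M\tilde\Pi\|_F\le2e$ and $\|P_{T^\perp}M\|_F\le4e^2$. The projections $\Pi,\tilde\Pi$ are within $2e$ of those of $M$ in spectral norm. If $e\le1/4$, then*
$$\|WP_T\|\le4\epsilon^q,\qquad\|WP_TM\|_F\le3\sqrt r\,\epsilon^q.$$

*Proof.* The best rank-$r$ approximation $P_TX$ of $X$ is within $2e$ of $M$. Hence $\|\Pi U\|_F\le\|\Pi M\|_F\le2e$, and likewise on the right. The distance between $\Pi$ and $I-UU^T$ equals $\|\Pi U\|$, and $P_{T^\perp}M=\Pi UU^TM\tilde\Pi$. This gives the first claims.

On $T$, the eigenvalues of $W$ are at most $2(\epsilon/\sigma_r(X))^q\le4\epsilon^q$. The nonzero singular values of $WP_TX$ are at most $\epsilon^q\sigma_r(X)^{1-q}\le\frac43\epsilon^q$. Now write $P_TM=P_TX+P_T(M-X)$. ∎

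For a level $\Lambda\ge1$, let $A^\flat=\min(A,\Lambda)$ and $B^\flat=\min(B,\Lambda)$, defined through the eigenvalues. Put $K^\flat Z=\frac12(A^\flat Z+ZB^\flat)$.

**Lemma 4.** *Fix $\epsilon>0$ and a unitarily invariant norm $|||\cdot|||$.*

*(i) If $A$ has at most $k$ eigenvalues above $\Lambda$, then for every $G$ the matrix $(K-K^\flat)G$ has rank at most $2k$, and $\sigma_{2k+2j+1}(KG)\le\Lambda\sigma_{j+1}(G)$.*

*(ii) For $\lambda>0$, the operator $\lambda(\lambda+K)^{-1}$ does not increase $|||\cdot|||$.*

*(iii) If orthogonal projections $\Pi,\Pi'$ commute with $XX^T,X'X'^T$ respectively, then*
$$|||\Pi(A(X)-A(X'))\Pi'|||\le C_q\,\epsilon^{-q}\big(\|\Pi X\|+\|\Pi'X'\|\big)^{q-1}|||X-X'|||.$$

*(iv) If $X=S+L+F$, then*
$$\|A^\flat(X)-A^\flat(S)\|_F\le\Lambda^3\big(\sqrt{2\operatorname{rank}L}+\|F\|_F/\epsilon\big).$$

*The analogues of (iii) and (iv) hold for $B$.*

The proof is in Appendix A.

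### 5.2 Locally superlinear convergence

*Proof of Theorem 2.* Suppose that the hypotheses hold at index $n$, and omit this index. Then $e\le1/(16\tau)$. Lemma 3 gives $\|P_{T^\perp}-P_{T_M^\perp}\|\le4e$, so
$$\|H\|_F\le2\tau\|P_{T^\perp}H\|_F\qquad(H\in\mathcal N).$$
Taking $H=X_n-M$ gives $e\le2\tau(\sqrt d\,\epsilon+4e^2)$, and therefore
$$e\le4\tau\sqrt d\,\epsilon.\tag{3}$$
If $\epsilon=0$, we are done. Otherwise $W\succeq\frac12I$ on $T^\perp$, because $\epsilon=s_n$. Thus $\|H\|_F\le3\tau\|H\|_W$ on $\mathcal N$.

For $H=X_{n+1}-M$, equation (2) and Lemma 3 yield
$$\|H\|_W^2=-\langle WM,H\rangle\le3\sqrt r\,\epsilon^q\|H\|_F+4e^2\|H\|_W.$$
Consequently,
$$e_{n+1}\le27\tau^2\sqrt r\,\epsilon^q+12\tau e^2\le40\tau^2\sqrt r\,e^q.$$
By (3), the middle expression is also at most $75\tau^2\sqrt d\,e^{q-1}\epsilon\le\epsilon/2$. Hence $\epsilon_{n+1}=s_{n+1}$ and $e_{n+1}\le e_n/2$, and the induction continues.

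For the lower bound, choose a unit $H\in\mathcal N$ with $\langle U\Sigma^{1-q}V^T,H\rangle\ne0$. By Lemma 3 and continuity,
$$\epsilon_n^{-q}W_nP_{T_n}X_{n+1}=\epsilon_n^{-q}W_nP_{T_n}X_n+o(1)\longrightarrow U\Sigma^{1-q}V^T.$$
Since $\langle W_nX_{n+1},H\rangle=0$, there is $c_0>0$ such that, for large $n$,
$$c_0\epsilon_n^q\le\|P_{T_n^\perp}X_{n+1}\|_F\le e_{n+1}+4e_n^2.$$
Now use (3) and $q<2$. ∎

### 5.3 Gaussian null spaces

From now on we assume the hypotheses of Theorem 1. Constants $C,c'>0$ depend only on $p,\gamma$ and may change between occurrences. We write

- $x\lesssim y$ if $x\le(2\kappa)^Cy$, and $x\asymp y$ if $x\lesssim y\lesssim x$;
- $x\ll y$ if $x\le d^{-c'}y$.

We use only boundedly many such estimates. By taking $c$ small and $d$ large in Theorem 1, we may therefore infer $x\ll z$ from $x\lesssim y\ll z$.

Set
$$\theta=\frac m{dD},\qquad\omega=\sqrt{m/D}=\sqrt{\theta d},\qquad\|Z\|_\omega=\|Z\|_F+\|Z\|_{S_1}/\omega.$$
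Then $\theta\ge1/d$. For $d_1\times d_2$ matrices we have $\|Z\|_\omega\le2\theta^{-1/2}\|Z\|_F$, and $\|Z\|_\omega\le2\|Z\|_F$ if $\operatorname{rank}Z\le\omega^2$.

Given orthogonal matrices $\hat U,\hat V$, call a matrix *aligned* if it has the form $\hat US\hat V^T$, $\hat US\hat U^T$ or $\hat VS\hat V^T$ with diagonal $S$. The three forms apply to iterates, left weights and right weights respectively.

**Lemma 5.** *With probability at least $1-Ce^{-D}$, the following hold.*

*(i) There is an absolute constant $C_1\ge1$ such that, for integers $k$ with $\operatorname{rank}Z\le k\le\omega^2$,*
$$\|PZ-\theta Z\|_{(k)}\le C_1\theta\frac{\sqrt k}{\omega}\|Z\|_F.\tag{4}$$

*(ii) For every $M$ of rank $r$ there are $\hat U,\hat V$ with two properties. First, some aligned $\hat X$ satisfies $\|PM-\hat X\|_F\le\theta\|M\|_F$. Second, whenever $\hat KZ=\frac12(\hat AZ+Z\hat B)$ with aligned $\hat A,\hat B$ having spectra in $[1,\Lambda]$, there are $\alpha,\alpha'\in[1,\Lambda]$ such that*
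$$\|P\hat KP-\alpha P-(\alpha'-\alpha)P_1\|\le C\Lambda\sqrt\theta.\tag{5}$$
*Here $P_1$ is the orthogonal projection onto the span of $PM$.*

The proof is in Appendix B. The rest of the argument is deterministic on this event.

Let $k_*=\lfloor\omega^2/(8C_1^2)\rfloor\ge r$. For arbitrary $Z$, and for $G\in\mathcal R$, $H\in\mathcal N$, $k\le\omega^2$ and $\operatorname{rank}L\le2k_*$, we have
$$\|PZ\|_F\le C\sqrt\theta\,\|Z\|_\omega,\qquad\|G\|_{(k)}\le C\sqrt\theta\,\|G\|_F,\tag{6}$$
$$\|PL\|_F\ge\sqrt{\theta/2}\,\|L\|_F,\qquad\|H\|_F\le3\theta^{-1/2}\|H-L\|_F.\tag{7}$$
Indeed, (4) gives $\|PZ\|_F\le C\sqrt\theta\|Z\|_F$ up to rank $\omega^2$. Splitting the SVD into consecutive blocks of size $\lfloor\omega^2\rfloor$ proves the first part of (6), and duality proves the second. The first part of (7) follows from (4). The second follows from the first and $PL=P(L-H)$.

In particular, (1) holds with $\tau=3\theta^{-1/2}$, and
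$$e_n\le3\sqrt{d/\theta}\;s_n.\tag{8}$$

The next lemma controls one iteration, even if $X_n$ has more than $r$ singular values above $\epsilon_n$. Define
$$\rho_n(Z)=\|P_{T_n^\perp}Z\|_\omega+\theta^{-1}\|W_nP_{T_n}Z\|_F,\qquad\rho_n=\rho_n(M).$$

**Lemma 6.** *Suppose that $A_n=A(X_n,\epsilon_n)$ has at most $k_*$ eigenvalues above $\Lambda\ge1$. Then $\|Q_nZ\|_\omega\le C\Lambda\rho_n(Z)$ for every $Z$. Moreover,*
$$e_{n+1}\le C\Lambda\rho_n,\qquad\sigma_j(G_n)\le C\sqrt{\Lambda/j}\;\theta\rho_n\quad(1\le j\le\omega^2).\tag{9}$$

*Proof.* Omit the index $n$. Given $H\in\mathcal N$, let $H'$ be its block with both indices above $k_*$ in the singular bases of $X_n$. Then $\|H'\|_F\le\sqrt\Lambda\|H\|_W$, and $H-H'$ has rank at most $2k_*$. By (7),
$$\|H\|_\omega\le2\|H\|_F+2\theta^{-1/2}\|H'\|_F\le C\sqrt{\Lambda/\theta}\,\|H\|_W.$$

Put $Z_\perp=P_{T^\perp}Z$, $Z'=P_TZ+PZ_\perp$ and $H=QZ'$. Then
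$$\|H\|_W^2=\langle WZ',H\rangle\le\|WP_TZ\|_F\|H\|_F+\|PZ_\perp\|_F\|H\|_W.$$
Together with (6), this gives $\|H\|_W\le C\sqrt{\Lambda\theta}\,\rho(Z)$. The first claim follows because $QZ=H+Z_\perp-PZ_\perp$ and $\|PZ_\perp\|_\omega\le C\|Z_\perp\|_\omega$.

For $Z=M$ we have $G_n=W(Z'-H)$, so $\|G_n\|_F\le C\sqrt{\Lambda\theta}\,\rho_n$. Now apply (6). ∎

### 5.4 Amplification of the signal

The first iterate contains only about a $\theta$-fraction of $M$. We show that this component grows rapidly while the remaining spectrum stays under control. Put
$$t=\frac\omega r\ge d^{\gamma/2},\qquad\nu=d^{-(q-1)/5},\qquad\phi=\sqrt\nu+\frac{\sqrt r}\omega,$$
$$\zeta=\sqrt r\,\phi,\qquad\ell=\lceil\phi^2\omega^2\rceil,\qquad\bar\epsilon=\sqrt{\theta r/d}.$$
The hypotheses imply
$$r\nu\le r\nu^{q-1}\ll1,\qquad1/t\le\zeta\ll1,\qquad r\le\ell\ll\omega^2.\tag{10}$$

By (4),
$$\|X_1-\theta M\|_{(r)}\lesssim\theta/t.\tag{11}$$
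Hence $\epsilon_1=s_1$ and $\epsilon_n=\min_{1\le j\le n}s_j$. Since $\theta=r^2t^2/d$ and $r^2/d\le d^{-2/3}$,
$$\epsilon_n\lesssim\theta/t,\qquad\epsilon_n^q/\theta\lesssim(r^2/d)^{q-1}t^{q-2}\ll\nu^3.\tag{12}$$
Define $b_n=\epsilon_n\sqrt{d/\theta}$ and $\beta_n=\sqrt r\,\epsilon_n^q/\theta$. Then
$$\beta_n\ll\nu,\qquad\beta_n\le\zeta\min(1,b_n).\tag{13}$$

Let $\epsilon_*=\frac13d^{-2-2/(q-1)}$, and let $n_0\le\infty$ be the first index with $s_{n_0}\le\epsilon_*$. Our task is to bound $n_0$, so we may assume $n_0>3+4/\gamma$. Note that $\epsilon_n>\epsilon_*$ for $n<n_0$.

**Proposition 7.** *There is $n_1\le2+4/\gamma$ such that*
$$\rho_{n_1}\lesssim\zeta\min(1,b_{n_1}),\qquad\sigma_{k+1}(X_{n_1})\lesssim\epsilon_{n_1}\quad\text{for some }k\le C\ell.$$

*Proof.* Define
$$h_1=\theta,\qquad a_n=(h_n/\epsilon_n)^q,\qquad h_{n+1}=\min(1,\theta a_n),$$
and let $n_1$ be the first index with $\theta a_{n_1}\ge1/\nu$.

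By (12), $\epsilon_n\le\theta/\sqrt t$. Inductively, $a_n\ge1$ and $h_{n+1}\ge\min(1,\sqrt t\,h_n)$. If $h_n=1$, then $\theta a_n\ge\nu^{-3}$. Hence $n_1\le2+4/\gamma$. For $n<n_1$ we have $h_n^2\le h_n^q<\epsilon_n^q/(\theta\nu)\le\nu^2$, so
$$\theta\le h_n\le\nu\le\phi^2\qquad(n<n_1).\tag{14}$$

We prove three statements by induction on $n\le n_1$. Constants may grow at each of these boundedly many steps.

* **(a)** $X_n=U\Sigma_nV^T+E_n$, where $\Sigma_n$ is diagonal with positive entries $\asymp h_n$, and $\|E_n\|_{(r)}\lesssim\zeta h_n$.
* **(b)** $\sigma_{k+1}(X_n)\lesssim\bar\epsilon$ for some $k\le C\ell$.
* **(c)** If $n<n_1$, then $X_n=S+L+F$ with $S$ aligned, $\operatorname{rank}L\le C\ell$ and $\|F\|_F\lesssim\phi\sqrt{\theta r}$.

For $n=1$, estimate (11) gives (a) and $\sigma_{2r}(X_1)\lesssim\bar\epsilon$. Lemma 5(ii) and (14) give (c). Now assume the statements up to some $n<n_1$, and write $K=K_n$, $G=G_n$.

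*Step 1: the clipped weights.* For $j\le n$, statement (a) and (14) give $\|X_j\|\le1/2$, so $e_j\ge\sqrt r/2$. By (8),
$$\epsilon_n\ge\bar\epsilon/6.\tag{15}$$
By (b), there is $\Lambda\lesssim1$ such that $A_n$ has at most $k$ eigenvalues above $\Lambda$. Let $\hat K=K^\flat(S,\epsilon_n)$, with aligned factors $\hat A,\hat B$. Statement (c) and Lemma 4(iv) give
$$\|A_n^\flat-\hat A\|_F+\|B_n^\flat-\hat B\|_F\lesssim\phi\sqrt d.\tag{16}$$
For any $Z$, it follows from (6) that
$$\|P(K^\flat-\hat K)Z\|_F\lesssim\sqrt\theta\,\big(1+\phi\sqrt d/\omega\big)\|Z\|_F\lesssim\phi\|Z\|_F.$$
Combining this with (5), we obtain $\alpha,\alpha'\in[1,\Lambda]$ with
$$\|PK^\flat P-\alpha P-(\alpha'-\alpha)P_1\|\lesssim\phi.\tag{17}$$

*Step 2: reduction to a ridge equation.* By (2), $\|G\|_F^2\le\langle G,KG\rangle=\langle G,X_1\rangle$. Therefore
$$\|G\|_F\le\|X_1\|_F\lesssim\sqrt{\theta r},\qquad g:=\langle G,X_1\rangle/\|X_1\|_F^2\in(0,1].$$
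The matrix $O=(K-K^\flat)G$ has rank at most $2k$. From $PO=X_1-PK^\flat G$ and (7), we get $\|O\|_F\lesssim\sqrt r$. From $\|A_n\|=\|B_n\|\lesssim a_n$ and (6), we get $\|O\|_F\lesssim a_n\|G\|_{(k)}\lesssim\theta a_n\sqrt r$. Thus
$$\|O\|_F\lesssim\sqrt r\,h_{n+1}.\tag{18}$$

Set $\mu=1-(\alpha'-\alpha)g$. Inserting (17) into $PKG=X_1$ gives
$$\alpha G=P(\mu M-O)+R,\qquad R\in\mathcal R,\quad\|R\|_F\lesssim\phi\sqrt{\theta r}.\tag{19}$$
We claim that $\mu\asymp1$. The error in (17) is at most $1/2$, and $\|G\|_F\ge g\|X_1\|_F$. Hence
$$g\|X_1\|_F^2\ge\langle G,K^\flat G\rangle\ge(\alpha'-\tfrac12)g^2\|X_1\|_F^2.$$
This implies $\mu\ge g/2$. Since also $|\mu-1|\le\Lambda g$, we have $(1+2\Lambda)^{-1}\le\mu\le1+\Lambda$.

Now put $\lambda=\alpha/\theta$. Dividing (19) by $\theta$ and using (4) and (6), we find
$$\lambda G+O=\mu M+E,\qquad\|E\|_{(\ell)}\lesssim\frac{\sqrt\ell}{\omega}\sqrt r+\phi\sqrt r\lesssim\zeta.\tag{20}$$

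*Step 3: statement (a).* Let $\mathcal F=K(\lambda+K)^{-1}$. Equation (20) gives
$$X_{n+1}=\mathcal F(\mu M+E+K^\flat G).$$
By (6), $\|K^\flat G\|_{(r)}\lesssim\theta\sqrt r\le\zeta$. By Lemma 4(ii), the norm of $\mathcal F$ with respect to $\|\cdot\|_{(r)}$ is at most $\min(2,\|A_n\|/\lambda)\lesssim h_{n+1}$. Hence
$$\|X_{n+1}-\mu\mathcal FM\|_{(r)}\lesssim\zeta h_{n+1}.$$

Let $\bar K=K(U\Sigma_nV^T,\epsilon_n)$ and $\bar{\mathcal F}=\bar K(\lambda+\bar K)^{-1}$. The rank-one terms in the SVD of $M$ are eigenvectors of $\bar K$ with eigenvalues $\asymp a_n$. So $\mu\bar{\mathcal F}M=U\Sigma_{n+1}V^T$, where $\Sigma_{n+1}$ is diagonal with positive entries $\asymp h_{n+1}$. Furthermore,
$$\mathcal F-\bar{\mathcal F}=\lambda(\lambda+K)^{-1}(K-\bar K)(\lambda+\bar K)^{-1}.$$
By Lemma 4(iii), the factors of $K$ and $\bar K$ differ by $\lesssim a_n\zeta$ in $\|\cdot\|_{(r)}$. Also $\|(\lambda+\bar K)^{-1}M\|\lesssim(\theta^{-1}+a_n)^{-1}$. Thus $\|(\mathcal F-\bar{\mathcal F})M\|_{(r)}\lesssim\zeta h_{n+1}$, which proves (a).

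*Step 4: statements (b) and (c).* By (20),
$$\sigma_{r+2k+\ell}(G)\le\lambda^{-1}\sigma_\ell(E)\lesssim\theta\zeta/\sqrt\ell\le\bar\epsilon.$$
Lemma 4(i) now gives (b).

If $n+1<n_1$, then $h_{n+1}\le\phi$. By (18) and (19), $G=(\mu/\alpha)X_1+G'$ with $\|G'\|_F\lesssim\phi\sqrt{\theta r}$. Split $X_1=L_1+F_1$ with $\operatorname{rank}L_1\le2r$ and $\|F_1\|\lesssim\bar\epsilon$. Then
$$X_{n+1}=\frac\mu\alpha\hat K\hat X+\Big[O+\frac\mu\alpha(K^\flat-\hat K)L_1\Big]+\Big[\frac\mu\alpha\big(\hat K(X_1-\hat X)+(K^\flat-\hat K)F_1\big)+K^\flat G'\Big].$$
The first term is aligned, and the second has rank at most $2k+4r$. By (16), the third has Frobenius norm $\lesssim\phi\sqrt{\theta r}$. This completes the induction.

*Step 5: the index $n=n_1$.* Either $\epsilon_n=s_n$, or $n>1$ and $\epsilon_n=\epsilon_{n-1}\ge\bar\epsilon/6$. The singular value bound holds with $k=r$ in the first case and follows from (b) in the second.

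By (a) and Weyl's inequalities, $\sigma_r(X_n)\gtrsim h_n$ and $\|\Pi X_n\|_{(r)}\le\|E_n\|_{(r)}$. Therefore $\|\Pi U\Sigma_n\|_F\le2\|E_n\|_{(r)}$, so $\|\Pi U\|_F\lesssim\zeta$. Using $\|M\tilde\Pi\|\le\min(\kappa,2e_n)$ and $\|W_nP_{T_n}\|\lesssim1/a_n$, we obtain
$$\rho_n\lesssim\zeta\min(1,e_n)+\frac{\sqrt r}{\theta a_n}.$$

If $b_n\ge1/6$, the claim follows from $\sqrt r/(\theta a_n)\le\sqrt r\,\nu\le\zeta$. If $b_n<1/6$, then $\epsilon_n<\bar\epsilon/6$, so $\epsilon_n=s_n$. Now (8) gives $e_n\le3b_n<1/2$, which forces $h_n\gtrsim1$. Hence $\rho_n\lesssim\zeta b_n+\beta_n\lesssim\zeta b_n$. ∎

### 5.5 Control of spurious singular values

Two-sided weights can double the number of large singular values in one step, and the smoothing parameter cannot increase in response. We show that this number nevertheless stays within the range of Lemma 6.

Put $\delta=\sqrt\zeta$ and $\ell'=\lceil\delta\omega^2\rceil$, so that $\ell\le\ell'\ll\omega^2$. Let $k_n$ be the number of singular values of $X_n$ above $\epsilon_n$.

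All contraction factors in the rest of Section 5 are $\ll1$. We fix an integer $J\le C$ such that their $(J-1)$-th powers are at most $\epsilon_*^2$. None of these factors depends on $J$.

**Proposition 8.** *For $n_1<n<n_0$,*
$$e_n\le\delta,\qquad e_n\le3b_n,\qquad k_n\le k_*.\tag{21}$$

*Proof.* Whenever $\epsilon_n<\epsilon_{n-1}$, we have $\epsilon_n=s_n$. In that case $k_n\le r$, and $e_n\le3b_n$ by (8).

For the first step, Proposition 7 and (9) give
$$e_{n_1+1}\lesssim\zeta\min(1,b_{n_1}),\qquad\sigma_{\ell'}(G_{n_1})\lesssim\zeta\delta^{-1/2}\epsilon_{n_1}\ll\epsilon_{n_1}.$$
Together with Lemma 4(i), this proves (21) at $n_1+1$, with $k_{n_1+1}\le C\ell'$.

Suppose that (21) holds up to $n$, and that $n+1<n_0$. Lemma 3 and Lemma 6 with $\Lambda=2$ give
$$e_{n+1}\le C\rho_n,\qquad\rho_n\le C(e_n^2+\beta_n)\le C\min(\zeta,\delta b_n).\tag{22}$$
This proves the first two parts of (21) at $n+1$.

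The same estimates give $e_{i+1}\le C(\delta e_i+\beta_i)$ for $n_1<i\le n$. The sequence $\beta_i$ is non-increasing and at least $\epsilon_*^2$. Iterating, we get
$$e_i+\rho_i\le C\beta_j\le\nu\qquad(j>n_1,\ j+J\le i\le n).\tag{23}$$

It remains to bound $k_{n+1}$. Let $j\le n+1$ be the largest index that equals $n_1+1$ or satisfies $\epsilon_j<\epsilon_{j-1}$. Then $k_j\le C\ell'$, and $\epsilon_i=\epsilon$ is constant for $j\le i\le n+1$.

For $j\le i\le n$, estimates (9) and (22) give $\sigma_{\ell'}(G_i)\le C\sqrt\delta\,\epsilon\le\epsilon/2$. By Lemma 4(i), $k_{i+1}\le2k_i+2\ell'$. If $n+1-j\le2J$, it follows that $k_{n+1}\le C4^J\ell'\le k_*$.

Otherwise, (23) and (9) give $\|G_i\|\le C\sqrt r\,\epsilon^q$ during the last $J$ steps. For $\epsilon\le x\le\nu$, Lemma 4(i) with $\Lambda=2(x/\epsilon)^q$ shows that
$$\sigma_{k+1}(X_i)\le x\quad\Longrightarrow\quad\sigma_{2k+1}(X_{i+1})\le C\sqrt r\,x^q\le C\sqrt r\,\nu^{q-1}x.$$
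The factor $C\sqrt r\,\nu^{q-1}$ is $\ll1$ by (10). Start at $i=n+1-J$ with $k=r$ and $x=\nu$, and replace the threshold by $\epsilon$ whenever it falls below $\epsilon$. After $J$ steps we obtain $k_{n+1}\le2^Jr\le k_*$. ∎

Thus (22) and (23) hold throughout the range $n_1<n<n_0$.

### 5.6 Proof of Theorem 1

Let $\Delta_{n+1}=X_{n+1}-X_n$, and consider $n_1<n<n_0$. In the singular bases of $X_n$, the leading $r\times r$ block of $X_{n+1}$ has smallest singular value at least $1/2$. Its off-diagonal blocks are those of $\Delta_{n+1}$. Bounding $s_{n+1}$ by the norm of the Schur complement and using (9), we get
$$s_{n+1}\le\|\Pi(K_nG_n)\tilde\Pi\|+2\|\Delta_{n+1}\|_F^2\le C(s_n/\epsilon_n)^q\theta\rho_n+2\|\Delta_{n+1}\|_F^2.\tag{24}$$

**The bound $n_0\le C$ in part (ii).** Here $2q-3=1-2p\ge0$, so (12) gives
$$\beta_n^2/\epsilon_n\lesssim r(r^2/d)^{2q-3}t^{2q-5}\le rd^{-(2-4p)/3}/t\ll1.$$
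Let $n_1+J<n<n_0$, so that $s_n\le e_n\le\nu$ by (23).

If $e_n^2\le\beta_n$, the first term on the right of (24) is at most $C\sqrt r\,s_n^q\ll s_n$. Otherwise, (22) gives $s_{n+1}\le e_{n+1}\le Ce_n^2$. In both cases there is a fixed $v=d^{-c'}$ such that
$$e_{n+1}^2\le v^2(e_n^2+s_n),\qquad s_{n+1}\le C(v^2s_n+e_n^2).$$
Therefore $e_n^2+vs_n$ contracts by the factor $Cv$ at each step. Since $\epsilon_*\ge d^{-C}$, this proves $n_0\le C$.

**The bound $n_0\le d^C$ for every $p<1$.** We claim that
$$\epsilon_j-\epsilon_{j+3J}>\epsilon_*^3\qquad\text{whenever }j>n_1\text{ and }j+3J<n_0.\tag{25}$$
As $\epsilon_1\le1$, this implies $n_0\le C\epsilon_*^{-3}\le d^C$.

Suppose that (25) fails. Then the smoothing parameters on this interval agree up to a factor $1+\epsilon_*^2$. By (23) and (9), for $j+J\le n\le j+3J$,
$$s_n\le e_n\le\nu,\qquad\rho_n\le C\beta_n,\qquad\|G_n\|\le C\sqrt r\,\epsilon_n^q.\tag{26}$$

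Fix $n$ with $j+J<n<j+3J$, and write $G=G_{n-1}$, $\epsilon=\epsilon_n$ and $K'=K(X_{n-1},\epsilon)$. By (2),
$$\Delta_{n+1}=(K_n-K_{n-1})G+K_n(G_n-G).$$
The left side lies in $\mathcal N$ and the last term lies in $K_n\mathcal R$. Hence
$$\Delta_{n+1}=Q_n(Z'+Z''),\qquad Z'=(K_n-K')G,\qquad Z''=(K'W_{n-1}-I)X_n.$$

The operators $K'$ and $W_{n-1}$ commute, and their product has spectrum in $[1,(1+\epsilon_*^2)^q]$. Since $\epsilon_*\le d^{-4}$, Lemma 6 gives
$$\|Q_nZ''\|_\omega\le Cd\,\epsilon_*^2\|X_n\|_F\le\epsilon_*.$$

For $Z'$, Lemma 4(iii) and (26) give $\|Z'\|_F\lesssim\sqrt r\|\Delta_n\|_F$. By Lemma 3,
$$\theta^{-1}\|W_nP_{T_n}Z'\|_F\lesssim\beta_n\|\Delta_n\|_\omega.\tag{27}$$

To bound $P_{T_n^\perp}Z'$, let unprimed projections and weights belong to $(X_n,\epsilon)$, and primed ones to $(X_{n-1},\epsilon)$. We have
$$(I-\Pi')G\tilde\Pi'=W_{n-1}\big((I-\Pi')\Delta_n\tilde\Pi'\big),\qquad\|\tilde\Pi-\tilde\Pi'\|\le4\nu.$$
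Lemma 3 and (26) therefore give $\|(I-\Pi')G\tilde\Pi\|\le C\sqrt r\,\nu\epsilon^q$. Now split
$$\Pi(A-A')G\tilde\Pi=\Pi(A-A')\Pi'G\tilde\Pi+\Pi(A-A')(I-\Pi')G\tilde\Pi.$$
By Lemma 4(iii),
$$\|\Pi(A-A')\Pi'\|_\omega\le C\epsilon^{-q}\nu^{q-1}\|\Delta_n\|_\omega,\qquad\|A-A'\|_\omega\lesssim\epsilon^{-q}\|\Delta_n\|_\omega.$$
The term containing $B-B'$ is symmetric. Thus
$$\|P_{T_n^\perp}Z'\|_\omega\lesssim\sqrt r\,\nu^{q-1}\|\Delta_n\|_\omega.$$

Together with (27) and Lemma 6, this proves
$$\|\Delta_{n+1}\|_\omega\le d^{-c'}\|\Delta_n\|_\omega+\epsilon_*.$$
Initially $\|\Delta_n\|_\omega\le4\sqrt d$, so $\|\Delta_n\|_F\le3\epsilon_*$ for $j+2J\le n\le j+3J$. During the last $J$ steps, (24) and (26) then give $s_{n+1}\le d^{-c'}s_n+18\epsilon_*^2$. Hence $s_{j+3J}\le\epsilon_*$, contradicting $j+3J<n_0$. This proves (25).

**Conclusion.** By the definition of $n_0$, we have $\epsilon_{n_0}=s_{n_0}$. By (8),
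$$e_{n_0}\le3d\epsilon_*=d^{-1-2/(q-1)}.$$
With $\tau^2=9/\theta\le9d$ and $d$ large, we have $150\tau^2\sqrt d\le d^2$. Theorem 2 applies at $n_0$ and gives the first inequality in (i).

Finally, $x_n=d^{2/(q-1)}e_n$ satisfies $x_{n_0}\le1/d$ and $x_{n+1}\le x_n^q$. This gives the second inequality. ∎

## Appendix A. Proof of Lemma 4

(i) The matrices $A$ and $B$ have the same eigenvalues above $1$. Thus $A-A^\flat$ and $B-B^\flat$ have rank at most $k$. The operator $K^\flat$ maps the best rank-$j$ approximation of $G$ to a matrix of rank at most $2j$. It maps the remainder to a matrix of norm at most $\Lambda\sigma_{j+1}(G)$.

(ii) This follows from
$$\lambda(\lambda+K)^{-1}Z=\int_0^\infty\lambda e^{-\lambda v}\,e^{-vA/2}Ze^{-vB/2}\,dv.$$

(iii) With $\Delta=X-X'$, we have $XX^T-X'X'^T=X\Delta^T+\Delta X'^T$. This settles $q=2$.

For $q<2$, let $R_v=(XX^T+(\epsilon^2+v)I)^{-1}$, and define $R_v'$ likewise. The formula $y^{q/2}=c_q\int_0^\infty\frac{y}{y+v}v^{q/2-1}dv$ gives
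$$\epsilon^q(A(X)-A(X'))=c_q\int_0^\infty v^{q/2}R_v(X\Delta^T+\Delta X'^T)R_v'\,dv.$$
Put $s=\|\Pi X\|+\|\Pi'X'\|$. Both $\|\Pi R_vX\|$ and $\|\Pi'R_v'X'\|$ are at most $\min(v^{-1/2},s/v)$, and both resolvents have norm at most $1/v$. It remains to note that
$$\int_0^\infty v^{q/2-1}\min(v^{-1/2},s/v)\,dv=\Big(\frac2{q-1}+\frac2{2-q}\Big)s^{q-1}.$$

(iv) Let $R(X)=(I+XX^T/\epsilon^2)^{-1}$. The resolvent identity and $\|R(X)X\|\le\epsilon/2$ give
$$\|R(X)-R(S+L)\|_F\le\|F\|_F/\epsilon.$$
The matrix $R(S+L)-R(S)$ has norm at most $1$ and rank at most $2\operatorname{rank}L$.

Finally, $A^\flat=f(R)$ for the $\Lambda^3$-Lipschitz function $f(x)=\min(x^{-q/2},\Lambda)$. A scalar Lipschitz function has the same Lipschitz constant on symmetric matrices in the Frobenius norm, as one sees by expanding in the two eigenbases. ∎

## Appendix B. Proof of Lemma 5

The space $\mathcal R$ is a uniformly random $m$-dimensional subspace. We use three standard facts.

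1. For a fixed unit $Z$, $\ \mathbb P\big(|\theta^{-1}\|PZ\|_F^2-1|>v\big)\le2e^{-m\min(v,v^2)/8}$ [4, Lemma 2.2].
2. The matrices of unit Frobenius norm and rank at most $k$ have an $\eta$-net of size at most $(9/\eta)^{(d_1+d_2+1)k}$ [2, Lemma 3.1].
3. A 2-Lipschitz function on the unit sphere of $\mathbb R^N$ deviates from its mean by more than $v$ with probability at most $2e^{-c'Nv^2}$ [14, Theorem 5.1.4].

(i) Let $\delta_k$ be the supremum of $|\langle Z',(\theta^{-1}P-I)Z\rangle|$ over unit matrices $Z,Z'$ of rank at most $k$. A matrix of rank at most $2k$ splits into two orthogonal matrices of rank at most $k$. Hence $\delta_k$ is at most twice the maximum over pairs from a $\frac16$-net.

Polarization and facts 1 and 2 give $\delta_k\le C_1\sqrt k/\omega$ with failure probability at most $4e^{-kD}$. Summing over $k\le\omega^2$ proves (i).

(ii) First fix $M$. Condition on $X_1=PM$, and take $\hat U,\hat V$ from a full SVD of $X_1$. Put $\xi=X_1/\|X_1\|_F$. Then $\mathcal R=\mathbb R\xi\oplus\mathcal R'$, where $\mathcal R'$ lies in $\mathcal V=\{M,X_1\}^\perp$. By rotational invariance, $\mathcal R'$ is conditionally uniform among the $(m-1)$-dimensional subspaces of $\mathcal V$. Represent it as the image of a uniformly random isometry from $\mathbb R^{m-1}$.

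Fix aligned $\hat A,\hat B$ with eigenvalues in $\{0,1\}$. Let $\alpha$ be the normalized trace of the compression of $\hat K$ to $\mathcal V$, and let $\alpha'=\langle\xi,\hat K\xi\rangle$. On the unit sphere of $\mathcal V$, the functions
$$z\mapsto\langle z,\hat Kz\rangle-\alpha\qquad\text{and}\qquad z\mapsto\langle z,\hat K\xi\rangle$$
are 2-Lipschitz and have mean zero.

Apply fact 3 with $v=C\sqrt\theta$ to the image of a $\frac14$-net of the sphere of $\mathbb R^{m-1}$, of size at most $9^m$. This gives (5) with $\Lambda=1$, with failure probability at most $4e^{-3m}$.

Take a union bound over the $2^{d_1+d_2}\le e^m$ choices of $\hat A,\hat B$. The operator inside the norm in (5) is linear in $(\hat A,\hat B)$. Convexity and scaling therefore extend the bound to all aligned pairs with spectra in $[1,\Lambda]$. For such pairs, $\alpha,\alpha'\in[1,\Lambda]$.

Finally, take a union bound over a $1/d$-net of the unit matrices of rank at most $r$. By fact 2, its size is at most $e^m$ for large $d$. For an arbitrary unit $M$, use the bases of a nearest net point $M'$, and set $\hat X=PM'$. Then $\|PM-\hat X\|_F\le1/d\le\theta$. By (i), $\|PM\|_F\ge\sqrt{\theta/2}$, so the projections onto $PM$ and $PM'$ differ by at most $C\sqrt\theta$. Hence (5) also holds for $M$. ∎
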